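# A CUTTING-PLANE ALGORITHM FOR MAXIMUM WEIGHT MATCHINGS WITH $O(N\log N\log^3(NW))$ CUTS FOR INTEGER WEIGHTS AT MOST $W$

Claude

*Autonomous unpublished manuscript*

**Abstract :**

MINOUX (1982) solved the maximum weight matching problem on a graph with $N$ vertices by a cutting-plane algorithm that generates at most $N^2/2$ cuts. The analysis of the later algorithm of CHANDRASEKARAN, VÉGH and VEMPALA also gives a quadratic total. For integer weights between 1 and $W$, we describe a deterministic polynomial algorithm that generates $O(N\log N\log^3(NW))$ cuts. Some graphs require $N/3$ of EDMONDS' cuts, so the bound is optimal up to a polylogarithmic factor when $W$ is polynomial in $N$.

Each cut comes from an odd cycle in a half-integral optimal solution of a relaxation which has the original objective and a nested family of earlier cuts. That solution is found by solving a continuous matching problem on a shrunken graph. The saving comes from generating cuts in batches of controlled size. We prove that many cuts of a batch are retained unless the dual solution is close to admitting many augmentations.

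## 1. - INTRODUCTION AND PROBLEM STATEMENT

Consider a simple graph $G=[X,U]$ with $N$ vertices and $M\ge1$ edges. Each edge $u$ has an integer weight $w_u$, with $1\le w_u\le W$. We seek a matching of largest total weight.

Write $\omega(v)$ for the set of edges at $v$. For an odd set $S\subseteq X$, write $U_S$ for the set of edges inside $S$, and put $f_S=(|S|-1)/2$. A family $\mathcal F$ of odd sets defines the relaxation

$$(P_{\mathcal F})\quad\begin{cases}\text{Maximize } w\cdot x\\ x(\omega(v))\le 1 & (v\in X)\\ x(U_S)\le f_S & (S\in\mathcal F)\\ x\ge0 .\end{cases}$$

The case $\mathcal F=\emptyset$ is the *continuous matching problem*. The constraints indexed by odd sets are the *cuts*. EDMONDS (1965) proved that the relaxation with all the cuts is exact. A cutting-plane algorithm tries to discover a sufficient family by examining fractional solutions.

PADBERG and RAO (1982) showed how to find a violated cut in polynomial time, and GRÖTSCHEL and HOLLAND (1985) found the resulting method efficient in practice. MINOUX (1982) gave a polynomial bound. His algorithm solves continuous problems of increasing cardinality, and shrinks an odd cycle as soon as one appears. At most $N^2/2$ cuts are generated.

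CHANDRASEKARAN, VÉGH and VEMPALA (2016) obtained an algorithm that works with any linear programming solver and stops after $O(N\log N)$ iterations; see also CHEN, CHEUNG, KIELSTRA and WINN (2019). An iteration adds one cut per odd cycle. Their analysis allows order $N$ cuts for each decrease in the number of cycles, hence $O(N^2)$ cuts in all.

Two other approaches give related bounds, although they do not cut off optimal solutions of relaxations. General methods that separate interior points, such as that of VAIDYA (1996), use $O(M\log(NW))$ cuts. The analyses of the scaling algorithms of GABOW and TARJAN (1991) and DUAN, PETTIE and SU (2018) allow about $N^{3/2}$ shrinkings per scale.

The two quadratic bounds have the same origin. New cuts are known to be retained until the next augmentation, but after it they may all be lost. This raises three questions.

- Question 1 : which cuts are retained through a long sequence of augmentations ?
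- Question 2 : can the loss of many cuts be charged to some other kind of progress ?
- Question 3 : can the total number of cuts be made nearly linear ?

Section 2 recalls the primal-dual steps for the continuous problem. Section 3 answers Question 1 by a retention theorem (Theorem 1). Section 4 answers Question 2 by a potential argument and derives the main result (Theorem 2): **$O(N\log N\log^3(NW))$ cuts suffice.** For polynomially bounded integer weights this is $O(N\log^4N)$, which answers Question 3. The bound is $o(N^2)$ as long as $\log W\le N^{1/3-\varepsilon}$ for a fixed $\varepsilon>0$.

The algorithm keeps a pool of fewer than $N/2$ cuts, and each relaxation uses part of the pool. Every shrinking of an odd set is counted as a cut, even if the same set was shrunk before. No other matching algorithm is called.

The improvement concerns the number of cuts. Our bound depends on $W$, which the quadratic bounds do not. Like MINOUX, we use a particular solver for the relaxations. We do not improve the $O(N\log N)$ iteration bound, nor the running times of GABOW (2018) and of the scaling algorithms.

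The steps of section 2 are those of EDMONDS, in a half-integral form close to the procedures of MINOUX and of CHANDRASEKARAN, VÉGH and VEMPALA. The latter authors also use the number of odd cycles to measure progress. Lemma 1 is the classical alternating path exchange, which is abstracted in the valuated delta-matroids of DRESS and WENZEL (1991).

## 2. - THE CONTINUOUS MATCHING PROBLEM ON A SHRUNKEN GRAPH

### 2.1. - States

Let $\mathcal F$ be a *nested* family of odd sets: any two members are disjoint or comparable. The *nodes* are the maximal members (*pseudo-vertices*) and the vertices lying in no member. The *children* of $S\in\mathcal F$ are defined in the same way from the members strictly inside $S$.

A *state* consists of such a family and the following data.

1. Dual variables $\pi_v\ge0$ $(v\in X)$ and $\mu_S\ge0$ $(S\in\mathcal F)$ such that every edge $u=(v,v')$ satisfies
$$c_u:=\pi_v+\pi_{v'}+\sum_{S:\,u\in U_S}\mu_S-w_u\ \ge0 .$$
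The edge is *tight* if $c_u=0$.
2. For each $S\in\mathcal F$, an odd cycle of tight edges through its children, of which there are at least three.
3. A partition of the nodes into:
   - *matched pairs*, each joined by a tight edge;
   - *odd cycles* of tight edges;
   - *closed* nodes, each containing a vertex with $\pi_v=0$;
   - *waiting* nodes.

The odd cycles and the waiting nodes in item 3 are the *defects*. In the initial state $\mathcal F=\emptyset$, every $\pi_v$ equals $W/2$, and every vertex waits.

Item 2 implies $|\mathcal F|<N/2$. By induction, it also gives for each node $S$ and each $v\in S$ a matching $K(S,v)$ of tight edges that covers exactly $S-v$. This matching has $f_{S'}$ edges in every member $S'\subseteq S$ of $\mathcal F$.

**Property 1 :**

*A state with no waiting node determines a half-integral optimal solution $x$ of $(P_{\mathcal F})$. If $S$ is the vertex set of one of its odd cycles, then $x(U_S)=|S|/2>f_S$. If there is no defect, $x$ is a maximum weight matching.*

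**Proof :** Put 1 on the edges of the matched pairs and $\frac12$ on those of the odd cycles. Inside a matched node $S$ use $K(S,v)$, where $v$ is the end of the matching edge. Inside a closed node do the same with a vertex for which $\pi_v=0$. Inside a node of a cycle, average the two matchings given by the ends of the two cycle edges. The vector $x$ is feasible and complementary to $(\pi,\mu)$. The vertices of a cycle are saturated by edges inside its vertex set. □

The same conditions show that $x$ solves a continuous matching problem, without cuts, on the graph of nodes. To see this, give a node $S$ the dual value $\pi_S=\min_{v\in S}\pi_v$, and subtract $\pi_v-\pi_S$ from the weight of each edge leaving $S$ at $v$. These are the weights that MINOUX assigns to the shrunken graph.

### 2.2. - Elementary steps

We grow an alternating forest of tight edges, rooted at all the waiting nodes. Its nodes at even depth are *outer* and its other nodes are *inner*. A *step* is the first applicable operation in the following list.

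(a) *Growth.* A tight edge joins an outer node to a matched node outside the forest. Add the matched pair to the forest.

(b) *Augmentation.* If an outer node contains a vertex with $\pi_v=0$, switch the matching along its path to the root and close the node. Otherwise, if a tight edge joins an outer node to an outer node of another tree, to a closed node, or to a node of an odd cycle, augment through this edge. In the last case, match the remaining nodes of the cycle in pairs.

(c) *Odd cycle.* A tight edge joins two outer nodes of the same tree. Switch the matching along the path from their nearest common ancestor to the root. The cycle closed by the edge becomes an odd cycle of the state.

(d) *Expansion.* An inner pseudo-vertex $S$ has $\mu_S=0$. Remove $S$ from $\mathcal F$. One child inherits its matching edge, and the others are paired along its cycle. Replace $S$ in the forest by the even path of children between its two forest edges.

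(e) *Dual change of length $\delta$.* Decrease $\pi_v$ by $\delta$ in the outer nodes and increase it by $\delta$ in the inner nodes. Increase $\mu_S$ by $2\delta$ for outer pseudo-vertices and decrease it by $2\delta$ for inner ones. Unless stated otherwise, $\delta$ is as large as item 1 allows. It is positive, since (a)–(d) do not apply.

Each step produces a state. Step (b) lowers the number of defects, and the other steps preserve it. Steps (b) and (c) lower the number of waiting nodes, and after them the forest is started afresh. Between two such steps there are $O(N)$ others, because outer vertices stay outer, $\mathcal F$ only decreases, and a full dual change makes another step applicable.

The steps create no cut. A cut is created by *shrinking* an odd cycle: its vertex set $S$ enters $\mathcal F$ with $\mu_S=0$ and becomes a waiting node. This preserves the number of defects.

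A *clock* $\tau$, initially 0, advances by $\delta$ at each dual change. Call a state *regular* if:

- the $\pi_v$ are congruent modulo 1 within each node and within each odd cycle;
- $2(\pi_v+\tau)\in\mathbb Z$ in the waiting nodes, and $2\pi_v\in\mathbb Z$ in the odd cycles.

The initial state is regular.

**Property 2 :**

*Regularity is preserved by the steps, and by shrinking when $2\tau\in\mathbb Z$. In a regular state, steps (b) and (c) occur only when $4\tau\in\mathbb Z$.*

**Proof :** A tight edge between two nodes has $\pi_v+\pi_{v'}\in\mathbb Z$. So if the root of a tree has class $\rho$ modulo 1, its outer vertices have class $\rho$ and its inner vertices have class $-\rho$. Moreover $2\rho\equiv-2\tau$.

An augmentation between two trees gives $\rho+\rho'\equiv0$, hence $4\tau\in\mathbb Z$. Every other case of (b) or (c) gives $2\rho\equiv0$. In particular, the vertices of a new odd cycle have a common half-integral class. The other operations plainly preserve both conditions. □

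## 3. - RELATIONS BETWEEN RETAINED CUTS AND MATCHINGS OF SMALL SLACK

### 3.1. - Configurations

A *configuration* $(K,R)$ is a matching $K$ of $G$ together with a set $R$ of *marked* vertices, all unsaturated by $K$. Let $D=\pi(X)+\sum_S\mu_Sf_S$ be the dual objective. The *slack* of the configuration is

$$\sigma(K,R)=D-w(K)-\pi(R)=\sum_{u\in K}c_u+\sum_{S\in\mathcal F}\mu_S\bigl(f_S-|K\cap U_S|\bigr)+\sum_{\substack{v\notin R\\ v\text{ unsaturated}}}\pi_v .\qquad(1)$$

All the terms on the right are nonnegative. A configuration of slack zero is *tight*.

A *configuration of the state* is obtained as follows. Mark one vertex in each defect, pair the unmarked nodes of each odd cycle along that cycle, and complete the matching with the $K(S,v)$ as in Property 1. The result is tight and has $f_S$ edges in every $S\in\mathcal F$. It remains a configuration of the state during a dual change, and $\pi$ does not increase at its marked vertices.

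To compare two configurations $(K,R)$ and $(K_0,R_0)$, add to each a loop of weight 0 at every unsaturated vertex that it does not mark. The *components* of their symmetric difference are alternating cycles and paths. Each end of a path is a loop or a vertex of $R\triangle R_0$, and such vertices occur only at ends. *Switching* a component in either configuration gives another configuration, in which the marks at these vertices (at most two) are reversed.

**Lemma 1 :**

*Let $(K_0,R_0)$ be tight. Switching a component in $(K,R)$ does not increase its slack. Consequently there is a configuration $(K',R')$ with $R'\subseteq R_0$, $|R'|\le|R|$ and $\sigma(K',R')\le\sigma(K,R)$.*

**Proof :** Switching the component in both configurations preserves the sum of their slacks, and the slack of $(K_0,R_0)$ cannot decrease. For the second claim, switch every component that meets $R\setminus R_0$. Each of these switches removes a mark and adds at most one, which lies in $R_0$. □

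For an integer $i\ge0$ and a real $\lambda>0$, define

$$\Gamma(i)=\min\{\sigma(K,R):|R|\le i\},\qquad h(\lambda)=\min_{(K,R)}\bigl(\sigma(K,R)+\lambda|R|\bigr)=\min_i\bigl(\Gamma(i)+\lambda i\bigr).$$

These functions depend only on the dual solution. They serve in the analysis and are never computed.

**Lemma 2 :**

*A dual change of length $\delta$, made with $p$ waiting nodes, decreases $D$ by $p\delta$ and decreases $\Gamma(i)$ by at least $\delta\max(p-i,0)$. In particular, $h(\lambda)$ never increases.*

**Proof :** An outer node contributes $-\delta$ to the change of $D$, and an inner node contributes $+\delta$. Each tree has one more outer node than inner nodes, which gives the first claim.

By Lemma 1, $\Gamma(i)$ is attained before the change by a configuration whose marks lie in distinct defects. For this configuration, $\pi(R)$ decreases by at most $\delta\min(p,i)$. Now apply (1). □

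### 3.2. - Generating the cuts

All the cuts come from the following procedure, where $b$ is a positive integer.

**Procedure 1 (solve and cut)**

*On a copy of the state, apply steps until no node waits.*

*If the copy has lost at least $b$ defects, adopt it and reset the clock to 0. This is a* jump.

*Otherwise, in the original state, shrink the odd cycles that are still present in the copy. Discard the copy.*

By Property 1, the copy solves a relaxation $(P_{\mathcal F'})$ with $\mathcal F'\subseteq\mathcal F$, and every new cut is violated by its solution. A cycle can disappear from the copy only through step (b). So if there is no jump, fewer than $b$ cycles of the original state remain unshrunk. A jump preserves regularity, since no node waits after it.

Ties are broken with infinitesimals $1\gg\eta_1\gg\dots\gg\eta_T>0$. Formally, numbers are vectors of $\mathbb Q^{T+1}$ compared lexicographically, and the first coordinate is the *real part*. The steps and Lemma 1 are valid for such numbers. The real parts of a state form a state, to which all the results above apply. The clock records real parts only. Except in the proof of Theorem 1, so do $\sigma$, $\Gamma$ and $h$.

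The next procedure starts from a regular state with $2\tau\in\mathbb Z$. Its parameters are positive integers $a$ and $b$.

**Procedure 2 (an epoch with threshold $a$)**

*Let $T=\lceil N/(2b)\rceil$. For $t=1,\dots,T$, perform round $t$:*

1. *Apply steps until at most $a$ nodes wait and $2\tau\in\mathbb Z$. While at most $a$ nodes wait, shorten the dual changes so that the clock does not pass the next multiple of $\frac12$. (With an empty forest, such a change only advances the clock.)*
2. *Call Procedure 1. A jump interrupts the epoch.*
3. *For each set $S$ just shrunk, add $2\eta_t$ to $\mu_S$ and to the weight of every edge of $U_S$.*

*When the epoch ends or is interrupted, replace all numbers by their real parts.*

Operation 3 leaves every $c_u$ unchanged. The real parts of the weights are always the original weights.

### 3.3. - The retention theorem

The *duration* of an uninterrupted epoch is the advance of the clock during it. It is a multiple of $\frac12$.

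**Theorem 1 :**

*Consider an uninterrupted epoch of duration $\Lambda$, a real number $\lambda>\Lambda$ and a round $t$. At the end of that round there is a configuration $(K^*,R^*)$ attaining $h(\lambda)$ with the following property: at least $|R^*|-a-b$ of the sets shrunk in round $t$ are never expanded during the epoch.*

**Proof :**

In this proof all numbers include their infinitesimal parts. Let $\pi^t$ be the vertex duals at the end of round $t$, and let $(K^*,R^*)$ minimize $\sigma+\lambda|R|$ at that moment. It then minimizes the real part as well.

By Lemma 1 we may assume that the marks of $R^*$ lie in distinct defects. At most $a+b$ defects are not sets shrunk in round $t$. It therefore suffices to show that a set of round $t$ which meets $R^*$ is never expanded.

At any moment of the epoch, put

$$\tilde w(K)=w(K)-\sum_S2\eta_{t(S)}\bigl(f_S-|K\cap U_S|\bigr).$$

Here $w$ denotes the original weights, the sum runs over all shrinkings made so far in the epoch, and $t(S)$ is the round of the shrinking. This function differs from the perturbed weight of $K$ by a constant. From the end of round $t$ onwards, define

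$$V=\max_{(K,R)}\Bigl[\tilde w(K)+\sum_{v\in R}\bigl(\max(\pi^t_v,\pi_v)-\lambda\bigr)\Bigr].\qquad(2)$$

Initially the maximum is attained by $(K^*,R^*)$.

*We claim that $V$ never increases.* Shrinking can only lower $\tilde w$, and steps (a)–(d) do not affect (2). Consider a dual change from $\pi$ to $\pi'$, and let $(K_0,R_0)$ be a configuration of the state during this change. After the change, the expression in brackets is

$$\tilde w(K)+\pi'(R)+\sum_{v\in R}\beta_v,\qquad\text{where }\beta_v=\max(\pi^t_v-\pi'_v,0)-\lambda .$$

No vertex dual has fallen by more than the total length of the dual changes, which is less than $\lambda$. Hence $-\lambda\le\beta_v\le0$.

Choose a maximizer $(K,R)$ for $\pi'$ whose difference with $(K_0,R_0)$ has the fewest components. Suppose that some $v\in R\setminus R_0$ has $\pi'_v>\pi^t_v$, so that $\beta_v=-\lambda$. Switch the component containing $v$.

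- By Lemma 1, $\tilde w(K)+\pi'(R)$ does not decrease.
- Removing the mark at $v$ increases $\sum_R\beta$ by $\lambda$.
- At most one other mark changes, and this decreases $\sum_R\beta$ by at most $\lambda$.

We obtain a maximizer with fewer components, a contradiction.

Thus each $v\in R$ either satisfies $\pi'_v\le\pi_v^t$, or belongs to $R_0$ and satisfies $\pi'_v\le\pi_v$. In both cases $\max(\pi^t_v,\pi'_v)\le\max(\pi^t_v,\pi_v)$. So the value of $(K,R)$ in (2) was at least as large before the change. This proves the claim.

A later round $t'$ lowers $\tilde w(K^*)$ by at most $N\eta_{t'}$, since the sets that it shrinks are disjoint. Substitute $(K^*,R^*)$ in (2) and use the claim. At every later moment of the epoch we get

$$\sum_{v\in R^*}\max(\pi_v-\pi^t_v,0)\ \le\ N\sum_{t'>t}\eta_{t'}\ <\ \eta_t .\qquad(3)$$

Finally, let $S$ be shrunk in round $t$ and let $v\in S$. The quantity $\pi_v+\frac12\sum_{S'\supseteq S}\mu_{S'}$ equals $\pi^t_v+\eta_t$ at the end of that round. While $S$ remains in $\mathcal F$, the steps preserve this quantity and shrinking can only increase it. If $S$ is expanded, the sum vanishes at that moment, so $\pi_v\ge\pi^t_v+\eta_t$. By (3), $v\notin R^*$. □

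**Corollary 1 :**

*For an uninterrupted epoch of duration $\Lambda$ and any real $\lambda>\Lambda$, there is a moment of the epoch at which $h(\lambda)$ is attained by a configuration with fewer than $a+2b$ marks.*

**Proof :** Otherwise each round leaves at least $b$ sets in the final family $\mathcal F$. This contradicts $|\mathcal F|<N/2\le Tb$. □

## 4. - AN ALGORITHM WITH FEW CUTS

### 4.1. - Outline, and the case of an epoch of duration zero

The algorithm works in stages, each of which removes at least a quarter of the defects. Within a stage, it runs epochs with a sequence of different thresholds.

Corollary 1 says that an epoch lasts long enough for $h$, at the scale of its duration, to be attained with not much more than $a$ marks. Lemma 2 says that $h$ falls substantially if it is attained with clearly fewer than $a$ marks. Only a narrow range lies between these two situations, and § 4.3. shows that most thresholds avoid it.

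This argument gives nothing when the duration is zero. In that case many defects can be removed with tight edges alone, and we use the following procedure. Its hypotheses are:

(H) *The state is regular, it has at most $k$ defects, and $2\tau\in\mathbb Z$. Moreover $b\le k/44$, and some tight configuration has fewer than $k/2$ marks.*

**Procedure 3 (augmenting along tight edges)**

*The sets now in $\mathcal F$ form batch 0. Repeat the first applicable operation:*

1. *If the state has at most $3k/4$ defects, stop. If a stored configuration has at most $3k/4$ marks, rebuild the state from it and stop.*
2. *If at most $k/2$ nodes wait, call Procedure 1, and stop if it jumps. Otherwise the sets shrunk form the next batch $t$. Store a configuration $C_t$ of the new state.*
3. *Apply one of the steps (a), (b), (c).*
4. *Among the inner pseudo-vertices with $\mu_S=0$, choose one whose batch $t$ is latest. If $t\ge1$ and $C_t$ has a mark $v\in S$, compare $C_t$ with a configuration of the current state, and switch in $C_t$ the component containing $v$. Expand $S$.*

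**Lemma 3 :**

*Under (H), Procedure 3 generates at most $5N/2$ cuts, in $O(N/k+1)$ calls to Procedure 1. It ends either with a jump or with a regular state having at most $3k/4$ defects.*

**Proof :**

First, one of the operations always applies. Otherwise a positive dual change would be possible with more than $k/2$ waiting nodes. By (H) and Lemma 2, this would make some $\Gamma(i)$ negative.

Next we verify the following invariants for $t\ge1$.

(i) $C_t$ is tight, and it has $f_S$ edges in each $S\in\mathcal F$ of batch at most $t$.

(ii) $C_t$ never gains a mark, and it has no mark in an expanded set of batch $t$.

Let $C$ be the configuration of the current state used in operation 4. A switch preserves tightness by Lemma 1. Switching in both $C_t$ and $C$ preserves the total number $2f_S$ of their edges in a set $S$ as in (i). Neither matching can have more than $f_S$ edges there, so (i) is preserved.

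For (ii), follow the component from $v$. Every inner pseudo-vertex belongs to a batch at most $t$, since those with positive $\mu$ belong to batch 0. By (i), at most one edge of $C_t$ leaves any inner node, and none leaves the node containing $v$.

The path can therefore leave the first node only by its edge of $C$, which leads to an outer node that is not a root. It can leave that node only by an edge of $C_t$. This edge is tight, and it leads to an inner node because (a)–(c) do not apply. The only edge of $C_t$ at that inner node has now been used, so the argument repeats.

Thus the path stays in the forest and avoids the roots. It contains no mark of $C$. Switching it removes the mark $v$ and adds none, which proves (ii).

When $C_t$ is stored, it has one mark in each set of batch $t$, and at most $k/2+b$ other marks. While it has more than $3k/4$ marks, (ii) shows that more than $k/4-b>k/5$ sets of batch $t$ remain in $\mathcal F$. So at most $5N/(2k)$ batches are created, each with at most $k$ sets.

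It remains to describe the rebuilding. Delete maximal members of $\mathcal F$ with $\mu_S=0$ until there is none left. By (1), a tight configuration then leaves exactly one vertex in each node that is not matched inside the node. Three cases are possible:

- this vertex is matched by a tight edge, and the node is declared matched;
- it is marked, and the node is declared waiting;
- it is unsaturated and unmarked, hence has $\pi_v=0$, and the node is declared closed.

By (ii), the marks lay in defects when $C_t$ was stored. Neither $\pi$ nor $\tau$ has changed since then, and $2\tau\in\mathbb Z$. So the new state is regular. □

### 4.2. - The algorithm

Put $L=\lfloor\log_2(NW)\rfloor+2$.

**Algorithm 1 (maximum weight matching)**

*(A) Start from the initial state.*

*(B) Beginning of a stage. Let $k$ be the number of defects. If $k<22L$, go to (D). Otherwise set $b=\lfloor k/(22L)\rfloor$.*

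*(C) A pass. Run epochs with the thresholds $a=5b,10b,\dots,10Lb$, in this order, subject to two rules.*

- *A jump ends the pass.*
- *After an uninterrupted epoch of duration zero, run Procedure 3 and end the pass.*

*After the pass, go to (B) if at most $3k/4$ defects remain. Otherwise repeat (C).*

*(D) Final phase. While there is a defect, call Procedure 1 with $b=1$ if there is an odd cycle, and apply a step otherwise. When a cycle just created by step (c) is shrunk, keep the forest, with the tree of this cycle rerooted at the new node.*

The rerooting is legitimate. After the switch in step (c), the same tree, with the cycle shrunk, is an alternating tree rooted at the new node. Its other nodes keep their labels.

In each stage we have

$$b\le k/44,\qquad k/b\le44L,\qquad a+2b\le(10L+2)b\le k/2 .\qquad(4)$$

Hypothesis (H) holds whenever Procedure 3 is called. Indeed, the real dual solution is constant during an epoch of duration zero. For $\lambda>0$ small enough, every configuration attaining $h(\lambda)$ is tight. Corollary 1 and (4) give one with fewer than $k/2$ marks.

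### 4.3. - Finite convergence and number of cuts

Define

$$z_j=\frac{h(2^j)}{2^j}\quad(0\le j\le L),\qquad\Phi=\sum_{j=0}^Lz_j .$$

By Lemma 2, each $z_j$ is nonincreasing throughout the algorithm, including at jumps. A configuration of the state shows that $0\le\Phi\le(L+1)k$ during a stage.

Call a pass *complete* if it consists of $2L$ uninterrupted epochs of positive duration.

**Lemma 4 :**

*A complete pass decreases $\Phi$ by at least $Lb/11$.*

**Proof :**

For $0\le j<L$, consider the slope

$$r_j=\frac{h(2^{j+1})-h(2^j)}{2^j}=2z_{j+1}-z_j .$$

Suppose that $(K,R)$ attains $h(2^j)$ and $(K',R')$ attains $h(2^{j+1})$ at the same moment. Evaluating each configuration at the other argument gives

$$|R'|\le r_j\le|R| .\qquad(5)$$

Consider an epoch of the pass, with threshold $a$ and duration $\Lambda\ge\frac12$. Whenever the clock moves past a multiple of $\frac12$, or starts from one, more than $a$ nodes are waiting, by the definition of a round. By Property 2, their number does not change during the next quarter of a unit. Hence

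$$\text{dual changes of total length at least }\Lambda/2\text{ are made with more than }a\text{ waiting nodes.}\qquad(6)$$

Since $D$ starts at $NW/2$ and stays nonnegative, (6) gives $\Lambda\le NW$. There is therefore an index $j\in\{0,\dots,L-1\}$ with $2^{j-1}\le\Lambda<2^j$. Call it the *scale* of the epoch.

Call the epoch *slow* if it decreases $\Phi$ by less than $b/8$. We show that at the beginning of a slow epoch of scale $j$,

$$a-b<r_j<a+3b .\qquad(7)$$

By Corollary 1 with $\lambda=2^j$, and by (5), we have $r_j<a+2b$ at some moment of the epoch. Up to that moment $z_{j+1}$ has decreased by less than $b/8$, so $r_j$ has decreased by less than $b/4$. This gives the upper bound.

Suppose now that $r_j\le a-b$ at the beginning. By (5), $h(2^{j+1})$ is then attained with some number $i\le a-b$ of marks. By (6) and Lemma 2, the epoch decreases $\Gamma(i)$ by at least $b\Lambda/2\ge b\,2^{j-2}$. Hence it decreases $h(2^{j+1})$ by at least this amount, and $z_{j+1}$ by at least $b/8$. This is impossible for a slow epoch, so (7) holds.

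Let $\Delta$ be the decrease of $\Phi$ during the pass. The $2L$ epochs fall into three classes.

- At most $8\Delta/b$ epochs are not slow.
- At most $L$ epochs are the first slow epoch of their scale.
- Any other epoch is slow and has a most recent slow predecessor of the same scale $j$. Their thresholds differ by at least $5b$. By (7), $r_j$ has changed by more than $b$ between their beginnings. For a fixed $j$ these time intervals are disjoint. Since the $z_j$ are monotone, the total variations of the $r_j$ sum to at most $3\Delta$. So this class contains at most $3\Delta/b$ epochs.

Therefore $2L\le L+11\Delta/b$. □

**Theorem 2 :**

*Let the weights be integers between 1 and $W$, and let $L=\lfloor\log_2(NW)\rfloor+2$. Algorithm 1 finds, in deterministic polynomial time, a maximum weight matching and a nested family $\mathcal F$ for which this matching is optimal in $(P_{\mathcal F})$. It generates*

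$$O(NL^3\log N)=O\bigl(N\log N\log^3(NW)\bigr)$$

*cuts, counted with repetitions, in $O(NL^2)$ calls to Procedure 1. When a cut is generated, it is violated by the half-integral optimal solution just found for a relaxation $(P_{\mathcal F'})$, where $\mathcal F'$ is a nested family of earlier cuts.*

**Proof :**

Consider one stage. By Lemma 4 and (4), the number of complete passes is at most

$$\frac{11(L+1)k}{Lb}=O(L).$$

By Lemma 3, any other pass contains a jump or ends the stage. A jump removes at least $b$ defects, so there are at most $k/b=O(L)$ jumps. The stage thus has $O(L)$ passes.

A pass calls Procedure 1 at most

$$2L\lceil N/(2b)\rceil+O(N/k+1)=O(NL^2/k)$$

times, and each call generates at most $k$ cuts. So a stage makes $O(NL^3/k)$ calls and generates $O(NL^3)$ cuts.

From one stage to the next, $k$ is multiplied by at most $3/4$, and $k\ge22L$ in every stage. All the stages together therefore generate $O(NL^3\log N)$ cuts in $O(NL^2)$ calls.

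The final phase starts with fewer than $22L$ defects. A set shrunk in this phase stays inside an outer node until the number of defects next decreases, so it is not expanded before then. Hence fewer than $N/2$ sets are shrunk between two decreases. Each call to Procedure 1 jumps or shrinks a set. This phase thus contributes $O(NL)$ cuts and calls.

At the end there is no defect, and Property 1 gives the optimality statement. The statement about violated cuts is Property 1 applied to the real part of the copy in Procedure 1.

By § 2.2., polynomially many steps are made within each call and between consecutive calls. Each number is a vector with at most $N+1$ rational coordinates. An operation uses only sums of polynomially many current values, differences and halving, so it increases their lengths by $O(\log N)$ bits. The running time is therefore polynomial. □

### 4.4. - An example requiring $N/3$ cuts

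Let $G$ consist of $N/3$ disjoint triangles, with all weights equal to 1. The optimum is $N/3$.

Fix one triangle $A$. Put $x_u=\frac12$ on its edges and $x_u=\frac13$ on all the other edges. This vector satisfies the degree constraints and has weight $N/3+\frac12$. It violates the cut of an odd set $S$ exactly when

$$\sum_{B}\Bigl(x(U_{S\cap B})-\tfrac12|S\cap B|\Bigr)>-\tfrac12 ,$$

where $B$ runs over the triangles. A term is zero if $S\cap B$ is empty or equal to $A$, and is at most $-\frac12$ otherwise. So the only violated cut is that of $A$.

Every family $\mathcal F$ for which $(P_{\mathcal F})$ has the optimal value $N/3$ must therefore contain all $N/3$ triangles. For polynomially bounded integer weights, the bound of Theorem 2 is thus within a factor $O(\log^4N)$ of the best worst-case bound that any algorithm using EDMONDS' cuts can achieve.

## REFERENCES

CHANDRASEKARAN K., VÉGH L.A., VEMPALA S.S. (2016) "The cutting plane method is polynomial for perfect matchings". *Mathematics of Operations Research* 41, pp. 23-48. arXiv:1207.5813.

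CHEN A.Q., CHEUNG K.K.H., KIELSTRA P.M., WINN A. (2019) "Revisiting a cutting plane method for perfect matchings". arXiv:1908.10989.

DRESS A.W.M., WENZEL W. (1991) "A greedy-algorithm characterization of valuated Δ-matroids". *Applied Mathematics Letters* 4, pp. 55-58.

DUAN R., PETTIE S., SU H.-H. (2018) "Scaling algorithms for weighted matching in general graphs". *ACM Transactions on Algorithms* 14. arXiv:1411.1919.

EDMONDS J. (1965) "Maximum matching and a polyhedron with 0,1-vertices". *Journal of Research of the National Bureau of Standards* 69B, pp. 125-130.

GABOW H.N. (2018) "Data structures for weighted matching and extensions to b-matching and f-factors". *ACM Transactions on Algorithms* 14. arXiv:1611.07541.

GABOW H.N., TARJAN R.E. (1991) "Faster scaling algorithms for general graph-matching problems". *Journal of the ACM* 38, pp. 815-853.

GRÖTSCHEL M., HOLLAND O. (1985) "Solving matching problems with linear programming". *Mathematical Programming* 33, pp. 243-259.

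MINOUX M. (1982) "A new polynomial cutting-plane algorithm for maximum weight matchings in general graphs". Publication 302, Centre de recherche sur les transports, Université de Montréal.

PADBERG M.W., RAO M.R. (1982) "Odd minimum cut-sets and b-matchings". *Mathematics of Operations Research* 7, pp. 67-80.

VAIDYA P.M. (1996) "A new algorithm for minimizing convex functions over convex sets". *Mathematical Programming* 73, pp. 291-341.
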